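# COLUMN SUBSET SELECTION WITH OUTLIERS: LOWER BOUNDS UNDER A RELAXED OUTLIER BUDGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much a relaxed outlier budget can help in column subset selection. A recent fixed-parameter tractable (FPT) algorithm selects exactly $k$ columns, discards $(1+\varepsilon)m$ columns in place of $m$, and has approximation factor $O(k/\varepsilon)$. The classical lower bound $k+1$ does not apply when the extra discards form a constant fraction of the inliers, because the example behind it then has bounded ratio. We construct matrices on which every $k$ columns lose a factor $\Omega(\sqrt k)$ against the best rank-$k$ error, even after any fixed fraction $\gamma<1$ of the inliers is discarded. When half of the columns are outliers and $16\ln(1/\varepsilon)/k\le\varepsilon\le1/2$, the loss is $\Omega(\sqrt{k/(\varepsilon\log(1/\varepsilon))})$. For fixed $\gamma$, the construction is asymptotically optimal once $k+\omega(\sqrt k)$ columns are selected. We further show that FPT algorithms face the same obstacles when compared with the best $k$ actual columns. Unless FPT = W[1], they cannot achieve factor $o(k)$ in general, or $o(\sqrt k)$ for any fixed $\gamma<1$. Under the Exponential Time Hypothesis, the general bound becomes $(1-\zeta)k$ for every fixed $\zeta>0$.

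## 1 INTRODUCTION

Column subset selection (CSS) approximates a matrix by the span of a few of its own columns. Its cost relative to the singular value decomposition is well understood when every column must be approximated. Some $k$ columns always come within a factor $k+1$ of the best rank-$k$ squared error, and a simplex example shows that this is optimal (Deshpande et al., 2006). Algorithms for data with outliers, however, may discard more columns than the solution with which they are compared. Lower bounds for ordinary CSS need not survive this advantage. We formalize the question as follows.

**Column Subset Selection with a Relaxed Outlier Budget.** For $A\in\mathbb R^{n\times d}$, define
$$\mathrm{CSS}_{r,M}(A)=\min_{|S|\le r,\ |N|\le M,\ S\cap N=\emptyset}\|(I-\Pi_{A_S})A_{[d]\setminus N}\|_F^2,$$
$$f^\star=\mathrm{OPT}_{k,m}(A)=\min_{|N|\le m}\|A_{[d]\setminus N}-(A_{[d]\setminus N})_k\|_F^2 .$$
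A solution selects $r\ge k$ columns and discards $M\ge m$. It is compared either with $f^\star$ or with the column optimum $\mathrm{CSS}_{k,m}(A)\ge f^\star$. We call $\alpha=m/d$ the *outlier fraction* and
$$\gamma=\frac{M-m}{d-m}$$
the *slack*. For $M=(1+\varepsilon)m$, the slack is $\varepsilon\alpha/(1-\alpha)$.

The closest work is Anonymous (2027), which takes $M=(1+\varepsilon)m$. It obtains error $(1+\varepsilon)f^\star$ with $O(k/\varepsilon^2)$ columns, and error $O(k/\varepsilon)f^\star$ with exactly $k$ columns in FPT time. It leaves open how far the exact-$k$ factor can be improved.

The simplex example answers this only in part, for two reasons. First, all of its error falls on a $1/(k+1)$ fraction of the columns, so slack $1/(k+1)$ removes the error completely. Indeed, no example in its ambient dimension $k+1$ has ratio above $1/(4\gamma)$ (Proposition 2.1). This leaves room for a factor independent of $k$ whenever a constant fraction of the columns are outliers. Second, the example says nothing about the column optimum, which is the objective by which the problem is defined.

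### 1.1 Our Contributions

We first construct an example whose error is spread over almost all columns. Its signal part is a Gaussian matrix. The difficulty is that the bound must hold for exponentially many column sets, including those that are much better conditioned than a typical one. A change of variables in the Wishart density shows that improving on the typical error by a large factor $z$ has probability $e^{-\Omega(z^2)}$. There are $e^{O(k)}$ sets, so the best one gains only $O(\sqrt k)$ out of a factor $k$.

We then hide $k$ nearly optimal columns in the input so that finding them requires solving a constraint satisfaction problem. This transfers both the Gaussian example and the simplex to the column optimum.

Our results are listed below and compared with earlier work in Table 1.

- For every fixed outlier fraction and slack in $[0,1)$, selecting exactly $k$ columns can lose $\Omega(\sqrt k)$ against $f^\star$, whatever the running time (Theorem 3.5). For $\alpha=1/2$ and $16\ln(1/\varepsilon)/k\le\varepsilon\le1/2$, the factor $O(k/\varepsilon)$ cannot be improved beyond its square root, up to $O(\sqrt{\log(1/\varepsilon)})$.
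- For fixed $\alpha,\gamma$ and $r=k+\omega(\sqrt k)$, the worst-case ratio against $f^\star$ is $(1+o(1))(1-\gamma)r/(r-k)$ (Corollary 3.6).
- Against the column optimum, the linear dependence on $k$ in Anonymous (2027) is optimal for FPT algorithms unless FPT = W[1]. Under the same assumption, no fixed slack permits factor $o(\sqrt k)$ (Theorem 4.4).

**Table 1:** Approximation factors in squared Frobenius norm. In our rows, $\alpha,\gamma\in[0,1)$ are fixed unless $m,M$ are. For randomized algorithms, the hardness results need the randomized forms of the assumptions.

| Source | Columns | Discards | Benchmark | Factor |
|---|---|---|---|---|
| Deshpande et al. (2006) | $k$ | none | $f^\star$ | $k+1$, tight |
| Guruswami & Sinop (2012) | $r$ | none | $f^\star$ | between $1+\frac kr$ and $\frac{r+1}{r+1-k}$ |
| Anonymous (2027) | $k$ | $(1+\varepsilon)m$ | $f^\star$ | $O(k/\varepsilon)$ in FPT time |
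| Theorem 3.5 | $k$ | slack $\gamma$ | $f^\star$ | $\Omega(\sqrt k)$ |
| Corollary 3.6 | $k+\omega(\sqrt k)$ | slack $\gamma$ | $f^\star$ | $(1+o(1))\frac{(1-\gamma)r}{r-k}$, tight |
| Theorem 4.4(a) | $k$ | slack $\gamma$ | $\mathrm{CSS}_{k,m}$ | $o(\sqrt k)$ is W[1]-hard |
| Theorem 4.4(b) | $k$ | fixed $M\ge m$ | $\mathrm{CSS}_{k,m}$ | $o(k)$ is W[1]-hard |

### 1.2 Other Related Work

The examples of Deshpande & Vempala (2006) and Guruswami & Sinop (2012) give each column a large low-rank part and a private noise coordinate. We keep this form and change the low-rank part. Kozyrev & Osinsky (2026) use a similar lifting to relate CSS to the conditioning of submatrices. Random constructions also give CSS lower bounds under entrywise norms (Song et al., 2017; Woodruff & Yasuda, 2023). Changing variables in an eigenvalue density is a standard device of random matrix theory (Johansson, 1998).

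On the computational side, CSS is NP-complete (Shitov, 2021) and has no PTAS under the Unique Games Conjecture (Çivril, 2014). Building on Hardt & Moitra (2013), Bhaskara & Kumar (2018) prove hardness for PCA with outliers under the Small Set Expansion conjecture. These results concern polynomial time and do not restrict FPT algorithms. Ohsaka (2022) proves conditional FPT inapproximability for the related problem of determinant maximization.

## 2 PRELIMINARIES

**Notation.** We write $A_S$ for the columns indexed by $S$, $\Pi_B$ for the projector onto the column span of $B$, and $B_k$ for a best rank-$k$ approximation. For a set $K$ of coordinates, $\mathbb R^K$ is the corresponding coordinate subspace. A Gaussian matrix has independent $N(0,1)$ entries. Throughout, $t=r-k$ and $h=d-m$.

**Worst-case ratio.** For rational $\alpha,\gamma\in[0,1)$, let $R_{\alpha,\gamma}(k,r)$ be the supremum of $\mathrm{CSS}_{r,M}(A)/f^\star$ over inputs with outlier fraction $\alpha$, slack $\gamma$, and $f^\star>0$.

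Guruswami & Sinop (2012, Theorem 1.1) show that every matrix $B$ has at most $r$ columns with error at most $\frac{r+1}{r+1-k}\|B-B_k\|_F^2$. Apply this to the $h$ optimal inliers and discard the $\gamma h$ largest residuals. This gives
$$R_{\alpha,\gamma}(k,r)\le(1-\gamma)\frac{r+1}{r+1-k}.\tag{1}$$
In low dimension, the slack does much more.

**Proposition 2.1.** *If $n=k+1$ and $\gamma>0$, then $\mathrm{CSS}_{k,M}(A)\le f^\star/(4\gamma)$.*

**Wishart matrices.** Let $X\in\mathbb R^{k\times r}$ be Gaussian with $r\ge k$. The unordered eigenvalues of $XX^\top$ have density on $(0,\infty)^k$ proportional to
$$\prod_i x_i^{(t-1)/2}e^{-x_i/2}\prod_{i<j}|x_i-x_j|\tag{2}$$
(Muirhead, 1982, Section 3.2).

**Constraint satisfaction.** A 2-CSP has $w$ variables over a finite alphabet and $q\ge1$ constraints. Each constraint lists the allowed label pairs for two distinct variables. The parameter is $w+q$. The *$\beta$-gap problem* is to distinguish satisfiable instances from those in which every assignment violates at least $\beta q$ constraints.

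For $\beta=1/q$, the problem contains Clique and is W[1]-hard (Downey & Fellows, 1995). Under the Exponential Time Hypothesis (ETH), it has no FPT algorithm for some constant $\beta>0$ (Guruswami et al., 2024). Parallel repetition for projection games, whose rate does not depend on the alphabet, extends this to every constant $\beta<1$ (Rao, 2011).

## 3 LOWER BOUNDS THAT SURVIVE TRIMMING

In this section, we bound $R_{\alpha,\gamma}(k,r)$ from below. The proofs are in Appendix A.

**Construction overview.** Take a Gaussian matrix $V=[v_1,\dots,v_D]\in\mathbb R^{k\times D}$ and a large number $L$. Let $B$ have columns $b_j=(Lv_j,e_j)\in\mathbb R^k\oplus\mathbb R^D$. For $j\notin S$,
$$\operatorname{dist}^2(b_j,\operatorname{span}B_S)=1+\min_c\{\|c\|^2+L^2\|v_j-V_Sc\|^2\}=1+v_j^\top(V_SV_S^\top+L^{-2}I)^{-1}v_j.\tag{3}$$
When $|S|=r$ and $L\to\infty$, this tends to $1+Q_j(S)$, where $Q_j(S)=v_j^\top(V_SV_S^\top)^{-1}v_j$. We need $Q_j(S)$ to be large for every $S$ and almost every $j$.

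### 3.1 Conditioning of All Column Subsets

The trace of $(V_SV_S^\top)^{-1}$ gives only the conditional mean of $Q_j(S)$. We work with a regularized log-determinant, which gives its Laplace transform.

**Lemma 3.1.** *Let $X\in\mathbb R^{k\times r}$ be Gaussian with $r\ge k$. Let $\lambda,z>0$ and $\Lambda=\ln\det(I+\lambda(XX^\top)^{-1})$. Then*
$$\Pr[\Lambda\le z]\le\exp\Big(z^2+\frac{tz}2-\frac{\lambda(k-z)}2\Big).$$

For a suitable $\lambda$, the right side is $e^{-z^2}$. This permits a union bound over all selected sets and all small sets of exceptional columns.

**Lemma 3.2.** *Let $k\le r$, $r+s\le D$, and $0<z<\min\{k,s/2\}$. Set*
$$\sigma=\Big(1-\frac{2z}s\Big)\frac{k-z}{t+4z}.$$
*With probability at least $1-2\binom Dr\binom{D-r}se^{-z^2}$, every $S$ of size $r$ has fewer than $s$ indices $j\notin S$ with $Q_j(S)\le\sigma$.*

**Lemma 3.3.** *If in addition $z^2\ge\ln\big(4\binom Dr\binom{D-r}s\big)$, there is a matrix $B$ with $D$ columns and $\|B-B_k\|_F^2=D-k$ that has the following property. The span of any set of at most $r$ columns is at squared distance more than $1+\sigma$ from at least $D-r-s$ columns.*

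### 3.2 Adding Outliers and Trimming

Large orthogonal outliers use up the original budget and leave essentially only the slack for the inliers.

**Lemma 3.4.** *Let $A'$ have $h$ columns. Suppose the span of any set of at most $r$ of them is at squared distance at least $\rho$ from at least $y$ columns. Form $A$ by appending $m$ mutually orthogonal columns in new coordinates, each of squared norm at least $\rho h$. Then, for every integer $\Delta\ge0$,*
$$\mathrm{CSS}_{r,m+\Delta}(A)\ge(y-\Delta-r)\rho .$$

Taking $A'$ to consist of copies of $B$ gives the main result.

**Theorem 3.5.** *Let $\alpha,\gamma\in[0,1)$ be rational. For all integers $r\ge k\ge1$ and $D\ge2r$,*
$$R_{\alpha,\gamma}(k,r)\ge\Big(1-\gamma-\frac{3r}D\Big)\frac{r}{r-k+7\sqrt{r\ln(eD/r)}}.\tag{4}$$
*In particular,*
$$R_{\alpha,\gamma}(k,k)\ge\frac{(1-\gamma)\sqrt k}{14\sqrt{\ln(20/(1-\gamma))}}.\tag{5}$$
*If $0<\gamma\le1/2$ and $\gamma k\ge16\ln(1/\gamma)$, then also*
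$$R_{\alpha,\gamma}(k,k)\ge\frac1{512}\sqrt{\frac{k}{\gamma\ln(1/\gamma)}}.\tag{6}$$

For $\alpha=1/2$ and $M=(1+\varepsilon)m$, we have $\gamma=\varepsilon$ in (6). At the smallest permitted slack, (6) is $\Omega(k/\log k)$, which nearly meets (1). With slightly more than $k$ columns, (4) meets (1) for every fixed slack.

**Corollary 3.6.** *Fix rational $\alpha,\gamma\in[0,1)$. If $(r-k)/\sqrt k\to\infty$, then*
$$R_{\alpha,\gamma}(k,r)=(1+o(1))(1-\gamma)\frac r{r-k}.$$
*Consequently, fix rational $\varepsilon>0$ with $(1+\varepsilon)\alpha<1$, and let $k\to\infty$. The least number of columns that always suffices for error $(1+\varepsilon)f^\star$ with $(1+\varepsilon)m$ discards is $(1+o(1))(1-\alpha)(1+1/\varepsilon)k$.*

The last count is a limit on any improvement of the $O(k/\varepsilon^2)$ column bound. Its sufficiency is existential, and we claim no running time for it.

## 4 HARDNESS OF EXACT-$k$ APPROXIMATION

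We now compare with the column optimum. The proofs are in Appendix B.

**Reduction overview.** We add a dictionary of very short columns to a hard matrix $B$. Every set of dictionary columns spans approximately a coordinate subspace. If a given 2-CSP is satisfiable, some $k$ of them approximately span the signal space $\mathbb R^k$. Otherwise, every set either wastes a dimension or misses many signal coordinates. We therefore need $B$ to remain hard when some signal coordinates are supplied without noise.

Let $B=\binom{LV}{E}$ be rational, where $V\in\mathbb R^{k\times D}$ and the columns of $E$ are linearly independent with norm at most one. Call $B$ *$(k_1,\phi,\rho)$-resistant* if at least $\phi D$ columns are at squared distance more than $\rho$ from $\mathbb R^K+\operatorname{span}B_S$ whenever $K\subseteq[k]$ and $S\subseteq[D]$ satisfy
$$|K|+|S|<k,\qquad\text{or}\qquad|K|+|S|=k\ \text{ and }\ |S|\ge k_1.\tag{7}$$

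**Lemma 4.1.** *Let $1\le k_1\le k$.*

*(a) If $D\ge2k$, $z=2\sqrt{k\ln(eD/k)}$, and $k_1\ge4z$, there is a $(k_1,\,1-2k/D,\,k_1/(16z))$-resistant matrix with $D$ columns.*

*(b) There is a $(k_1,\,1/(k+1),\,k_1^2)$-resistant matrix with $k+1$ columns.*

**The dictionary.** Given a 2-CSP and an integer $p\ge3$, set $k=w+qp$. The matrix $G$ has three groups of rows, in this order:

1. a *variable row* $x_i$ for each variable $i$;
2. a *label row* $y_{i,a}$ for each variable $i$ and label $a$;
3. a *key row* $\kappa_{u,c}$ for each constraint $u$ and each $c\in[p]$.

The same symbols denote the corresponding unit vectors. We identify the variable and key rows with the signal coordinates $[k]$ of $B$. The label rows are new coordinates.

The matrix $G$ has a column $x_i+y_{i,a}$ for each $i$ and $a$. For each constraint $u$ on $(i,j)$, each allowed pair $(a,a')$, and each $c\in[p]$, it also has the column
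$$(x_i+y_{i,a})+c\,(x_j+y_{j,a'})+\kappa_{u,c}.$$
For a column set $T$, let $P(T)$ be the set of rows of $G_T$ that are not in the span of the earlier rows. Thus $|P(T)|=\operatorname{rank}G_T\le|T|$.

**Lemma 4.2.** *If the 2-CSP is satisfiable, some $T$ of size $k$ has $P(T)=[k]$. If every assignment violates at least $\beta q$ constraints, then for every $T$, either $P(T)$ contains a label row or $|P(T)|\le k-\beta q(p-2)$.*

Let $G(\eta)$ be obtained by multiplying the $i$th row of $G$ by $\eta^i$. The next lemma is a quantitative form of the standard degeneration of a subspace to a coordinate subspace.

**Lemma 4.3.** *Given $G$ and a rational $\delta\in(0,1)$, one can compute $\eta>0$ in polynomial time such that $\|G(\eta)\|_F\le\delta$ and $\|\Pi_{G(\eta)_T}-\Pi_{\mathbb R^{P(T)}}\|_2\le\delta$ for every $T$.*

The final instance consists of copies of $B$, the columns of $G(\eta)$, and the outliers of Lemma 3.4.

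**Theorem 4.4.** *Consider a deterministic algorithm on rational matrices with running time $F(k)\cdot\mathrm{poly}(\text{input size})$. Suppose it selects $k$ columns, discards at most $M$, and has error at most $g(k)\cdot\mathrm{CSS}_{k,m}(A)$, where $F$ and $g$ are computable.*

*(a) Restrict the inputs to any fixed rational outlier fraction and slack $\alpha,\gamma\in[0,1)$. If $g(k)=o(\sqrt k)$, then FPT = W[1]. There is $c_\gamma>0$ such that, if $g(k)\le c_\gamma\sqrt k$ for all large $k$, then ETH fails.*

*(b) Restrict the inputs to any fixed integers $M\ge m\ge0$. If $g(k)=o(k)$, then FPT = W[1]. If $g(k)\le(1-\zeta)k$ for some fixed $\zeta>0$ and all large $k$, then ETH fails.*

*For algorithms with constant success probability, the same statements hold with the randomized forms of the two assumptions.*

For $M=m=0$, the leading constant in (b) is optimal, since factor $k+1$ is achievable in polynomial time (Deshpande & Rademacher, 2010).

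## 5 CONCLUSION

A relaxed outlier budget removes the classical obstruction to selecting exactly $k$ columns, but no fixed slack makes the factor independent of $k$. Under the stated complexity assumptions, FPT algorithms cannot avoid this by comparing with the column optimum. For fixed positive slack and $r=k$, our bounds leave the ratio between $\Omega(\sqrt k)$ and $O(k)$. We do not know which end is correct.

## A PROOFS FOR THE UNCONDITIONAL BOUNDS

### A.1 Trimming in Dimension $k+1$

*Proof of Proposition 2.1.* Choose orthonormal coordinates in which the $h$ optimal inliers are $(v_j,y_j)\in\mathbb R^k\oplus\mathbb R$ with $\sum_jy_j^2=f^\star$. If the $v_j$ do not span $\mathbb R^k$, the inliers have rank at most $k$, and a column basis has zero error.

Otherwise, the linear program $\min_x\sum_j|y_j-x^\top v_j|$ has a basic optimal solution $x$, which fits exactly $k$ points with linearly independent $v_j$, and possibly others. These $k$ columns span the graph of $v\mapsto x^\top v$. Inlier $j$ is within distance $\rho_j=|y_j-x^\top v_j|$ of this graph, and
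$$\textstyle\sum_j\rho_j\le\sum_j|y_j|\le\sqrt{hf^\star}.$$
Discard the $\gamma h$ largest $\rho_j$. Any selected column among them can be restored at no cost. Let $\theta$ be the largest remaining value. The remaining error is at most
$$\theta\big(\sqrt{hf^\star}-\gamma h\theta\big)\le f^\star/(4\gamma).\qquad\square$$

### A.2 The Wishart Tail Bound

*Proof of Lemma 3.1.* Let $x_1,\dots,x_k$ be the eigenvalues of $XX^\top$, and put $u_i=\lambda/(x_i+\lambda)$. The map
$$\psi(x)=\frac{x^2}{x+\lambda}=x-\lambda+\frac{\lambda^2}{x+\lambda}$$
is an increasing bijection of $(0,\infty)$. It satisfies
$$\frac{\psi(x_i)}{x_i}=1-u_i,\qquad x_i-\psi(x_i)=\lambda(1-u_i),$$
$$\frac{\psi(x_i)-\psi(x_j)}{x_i-x_j}=1-u_iu_j,\qquad\psi'(x_i)=1-u_i^2 .$$
Substituting $\psi(x_i)$ for $x_i$ in the integral of the density (2) therefore gives $\mathbb E J=1$, where
$$J=\prod_{i\le j}(1-u_iu_j)\ \prod_i(1-u_i)^{(t-1)/2}\ \exp\Big(\frac\lambda2\sum_i(1-u_i)\Big).$$

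Let $\ell_i=-\ln(1-u_i)=\ln(1+\lambda/x_i)$. Then $u_i\le\ell_i$ and $\sum_i\ell_i=\Lambda$. The function $-\ln(1-u)$ is convex and vanishes at zero, so
$$-\ln(1-u_iu_j)\le u_j\ell_i\le\ell_i\ell_j.$$
It follows that
$$\ln J\ge-\Lambda^2-\frac{t\Lambda}2+\frac{\lambda(k-\Lambda)}2 .$$
The right side decreases in $\Lambda\ge0$. Markov's inequality for $J$ proves the claim. $\square$

*Proof of Lemma 3.2.* Set $\lambda=z(t+4z)/(k-z)$. Fix disjoint sets $S$ and $T$ of sizes $r$ and $s$. Lemma 3.1 with $X=V_S$ gives $\Pr[\Lambda\le z]\le e^{-z^2}$.

Now condition on a value of $V_S$ with $\Lambda>z$. The variables $Q_j(S)$ for $j\in T$ are independent, and
$$\mathbb E\,e^{-\lambda Q_j(S)/2}=\det\big(I+\lambda(V_SV_S^\top)^{-1}\big)^{-1/2}\le e^{-z/2}.$$
Since $\lambda\sigma=z-2z^2/s$, Markov's inequality gives
$$\Pr[Q_j(S)\le\sigma]\le e^{(\lambda\sigma-z)/2}=e^{-z^2/s}.$$
Hence, unconditionally, all $j\in T$ have $Q_j(S)\le\sigma$ with probability at most $2e^{-z^2}$. Take a union bound over $(S,T)$. $\square$

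*Proof of Lemma 3.3.* The event of Lemma 3.2 has probability at least $1/2$. Fix a matrix $V$ in this event with all $V_SV_S^\top$, $|S|=r$, invertible. Only finitely many strict inequalities are involved, so (3) gives the distance bound for all $|S|=r$ once $L$ is large. A smaller set can be extended to size $r$, which only decreases distances. Finally, the $D-k$ smallest eigenvalues of $B^\top B=I+L^2V^\top V$ equal one. $\square$

### A.3 Proof of Theorem 3.5

*Proof of Lemma 3.4.* An outlier that is neither selected nor discarded contributes error at least $\rho h$, which suffices. Otherwise, at least $m-r$ outliers are discarded, so at most $\Delta+r$ columns of $A'$ are discarded. Selected outliers are orthogonal to $A'$ and do not change its residuals. Thus at least $y-\Delta-r$ retained columns have squared residual at least $\rho$. $\square$

*Proof of Theorem 3.5.* Let $A'$ consist of $\nu$ copies of a matrix $B$ of the form used in (3), so that $h=\nu D$. Choose $\nu\ge4k$ such that $m=\alpha h/(1-\alpha)$ and $\Delta=\gamma h$ are integers. Form $A$ as in Lemma 3.4. Discarding the outliers shows that $f^\star\le\nu(D-k)$. Moreover, $\mathrm{CSS}_{r,M}(A)>0$ implies $f^\star>0$, since inliers of rank at most $k$ are spanned by $k$ columns.

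*Bound (4).* We may assume that its right side is positive. Put $\ell=\ln(eD/r)\ge\ln4$, $s=k$, and $z=\sqrt{3r\ell}$. Since $k\le r\le D/2$,
$$4\binom Dr\binom{D-r}k\le4e^{2r\ell}\le e^{z^2}.$$
Let $\rho=r/(t+4z)$. If $k>2z$, Lemma 3.3 applies, and
$$1+\sigma\ge1+\frac{k-3z}{t+4z}\ge\rho .$$
If $k\le2z$, then $\rho\le1$. In that case (3) shows, for any $V$, that every unselected column of $B$ has squared residual at least $\rho$.

In both cases Lemma 3.4 applies with $y=(1-2r/D)h$. Since $r\le hr/D$,
$$\mathrm{CSS}_{r,M}(A)\ge(1-\gamma-3r/D)\,\rho h.$$
Now $f^\star\le h$ and $4\sqrt3<7$ give (4).

*Bound (5).* Take $r=k$ and $D=\lceil6k/(1-\gamma)\rceil$ in (4). Then $3k/D\le(1-\gamma)/2$ and $eD/k\le20/(1-\gamma)$.

*Bound (6).* For $1/16\le\gamma\le1/2$, the right side of (5) is at least $\sqrt k/54$, and that of (6) is at most $\sqrt k/200$. Assume therefore that $\gamma<1/16$.

Put $r=k$, $s=\lceil4\gamma k\rceil\le5\gamma k$, and $D=k+2s\le2k$. Let $z=4\sqrt{\gamma k\ln(1/\gamma)}$. Then
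$$4\binom Dk\binom{2s}s\le4\Big(\frac e{4\gamma}\Big)^{2s}4^s\le\Big(\frac e\gamma\Big)^{2s}\le e^{z^2}.$$
The hypothesis $\gamma k\ge16\ln(1/\gamma)$ gives $z\le\gamma k\le s/4$. Thus Lemma 3.3 applies with $\sigma\ge k/(16z)$ and $D-r-s=s$.

We have $\gamma D\le s/2$ and $k\le\nu s/4$. Lemma 3.4 yields
$$\mathrm{CSS}_{k,M}(A)\ge(\nu s-\gamma\nu D-k)\,\sigma\ge\nu s\sigma/4 .$$
Since $f^\star\le2\nu s$, the ratio is at least $\sigma/8\ge k/(128z)$. This is (6). $\square$

*Proof of Corollary 3.6.* The hypothesis implies $t^2/r\to\infty$. With $D=2r\lceil t^2/r\rceil$, we have $r/D\to0$ and $\sqrt{r\ln(eD/r)}=o(t)$. Hence (1) and (4) agree up to a factor $1+o(1)$.

For the second claim, take $\gamma=\varepsilon\alpha/(1-\alpha)<1$ and $r=\lceil ck\rceil$ with $c>1$ fixed. The ratio tends to $(1-\gamma)c/(c-1)$. This is strictly decreasing in $c$ and equals $1+\varepsilon$ at
$$c=\frac{1+\varepsilon}{\varepsilon+\gamma}=(1-\alpha)(1+1/\varepsilon)>1.$$
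Monotonicity of the ratio in $r$ completes the proof. $\square$

## B PROOFS FOR THE EXACT-$k$ HARDNESS

### B.1 Resistant Matrices

*Proof of Lemma 4.1.* In both parts we use the following observation. If $v_j\notin\mathbb R^K+\operatorname{span}V_S$, then the distance from $b_j$ to $\mathbb R^K+\operatorname{span}B_S$ tends to infinity with $L$.

(a) Take $V$ Gaussian and $E=I$. Almost surely, all square submatrices of $V$ are nonsingular. When $|K|+|S|<k$, the observation then applies to every $j\notin S$.

For each $K$ with $k'=k-|K|\ge k_1$, apply Lemma 3.2 to the rows outside $K$. Use $k'$ as both the dimension and the number of selected columns, and take $s=k$. The resulting threshold is
$$\Big(1-\frac{2z}k\Big)\frac{k'-z}{4z}\ge\frac{k_1}{16z}.$$
With $\ell=\ln(eD/k)\ge\ln 4$, the total failure probability is at most $2^k\cdot2e^{2k\ell}e^{-4k\ell}<1$. The required properties of $V$ are open conditions, so $V$ can be chosen rational.

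The distance to $\mathbb R^K+\operatorname{span}B_S$ equals the distance to $\operatorname{span}B_S$ after the rows in $K$ are deleted. Thus (3) proves the claim for a large integer $L$.

(b) Let $v_j=e_j$ for $j\le k$ and $v_{k+1}=-\sum_{j\le k}e_j$. Choose rational, linearly independent columns $E_j$ of norm at most one whose first coordinates exceed $k/(k+1)$.

If $\mathbb R^K+\operatorname{span}V_S\ne\mathbb R^k$, the observation applies to some column. Otherwise, (7) forces $K$ and $S$ to be disjoint, with $|K\cup S|=k$ and $|S|\ge k_1$. Let $j$ be the remaining index.

Since $\sum_iv_i=0$, the column $b_j$ is congruent to $(0,\sum_{i\in S\cup\{j\}}E_i)$ modulo $\mathbb R^K+\operatorname{span}B_S$. This subspace converges to $\mathbb R^k\oplus0$ as $L\to\infty$. The distance therefore tends to
$$\Big\|\sum_{i\in S\cup\{j\}}E_i\Big\|>\frac{(|S|+1)k}{k+1}\ge|S|\ge k_1 .$$
A large integer $L$ works for all of the finitely many pairs $(K,S)$. $\square$

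### B.2 The Dictionary

*Proof of Lemma 4.2.* Given a satisfying assignment, let $T$ contain the $w+qp$ columns that agree with it. They are linearly independent, as their variable and key rows form a triangular matrix with unit diagonal. On $T$, the label row $y_{i,a}$ equals the variable row $x_i$ if $a$ is the assigned label, and is zero otherwise. Hence $P(T)=[k]$.

For the second claim, suppose $P(T)$ contains no label row. Then every label row of $G_T$ is a combination of variable rows. Equivalently, there are vectors $\xi_i$ in the label coordinates such that every column of $T$ with variable part $\sum_i\mu_ix_i$ has label part $\sum_i\mu_i\xi_i$. Assign label $a$ to variable $i$ if $\xi_i=y_{i,a}$, and label the remaining variables arbitrarily.

Suppose $T$ contains columns of a constraint $u$ on $(i,j)$ for three distinct values of $c$. For these values,
$$\xi_i+c\,\xi_j=y_{i,a_c}+c\,y_{j,a'_c},$$
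where each $(a_c,a'_c)$ is an allowed pair.

Projecting onto the label coordinates of $i$ shows that $y_{i,a_c}$ is an affine function of $c$. A nonconstant affine function is injective, and three distinct standard basis vectors are not collinear. Thus $a_c$ is a constant $a$. Dividing by $c$ and projecting onto the label coordinates of $j$ shows that $y_{j,a'_c}$ is affine in $1/c$, so $a'_c$ is a constant $a'$. It follows that $\xi_i=y_{i,a}$ and $\xi_j=y_{j,a'}$, and the assignment satisfies $u$.

Every violated constraint therefore has at least $p-2$ zero key rows in $G_T$. None of these belongs to $P(T)$. $\square$

*Proof of Lemma 4.3.* Let $G$ have $n_G$ rows, and write $P=P(T)$. Every row of $G_T$ outside $P$ is a combination of earlier rows in $P$. The entries of $G$ are integers of absolute value at most $p$, so Cramer's rule bounds the coefficients by $H=n_G!\,p^{n_G}$.

After scaling, the coefficient of row $i$ in a later row $i'$ is multiplied by $\eta^{i'-i}\le\eta$. Hence $\operatorname{span}G(\eta)_T$ is the graph of a linear map from $\mathbb R^P$ to its orthogonal complement, of norm at most $n_GH\eta$. This norm is the tangent of the largest principal angle between the two subspaces, and the norm of the difference of their projectors is its sine. It suffices to take $\eta=\delta/(n_GH+\|G\|_F^2)$, which has polynomially many bits. $\square$

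### B.3 Proof of Theorem 4.4

*The instance.* Fix a small rational $\tau\in(0,1/10)$ and take an instance of the $\beta$-gap problem. The integer $p$ is chosen at the end as a function of $w$ and $q$. Set $k=w+qp$ and $k_1=\lceil\beta q(p-2)\rceil$. Then $k_1/k\to\beta$ as $p\to\infty$.

For part (a), take $B$ from Lemma 4.1(a) with $D=\lceil8k/(1-\gamma)\rceil$, which is possible for large $p$. For part (b), take $B$ from Lemma 4.1(b). Round $\rho$ down to an integer, which is positive for large $p$. Resistance of a rational matrix is decidable, so exhaustive search finds $B$ in time bounded by a computable function of $k$.

Let $\Gamma=\|B\|_2^2/\sigma_{\min}(E)$. Choose a rational $\delta\in(0,1)$, depending only on $B$, $\rho$, and $\tau$, such that
$$\sqrt\rho-\delta\Gamma\ge\sqrt{(1-\tau)\rho},\qquad(1+\delta\|B\|_2)^2+\delta^2\le1+\tau .$$
Take $\eta$ from Lemma 4.3. Let $A'$ consist of $\nu$ copies of $B$ and the columns of $G(\eta)$. In part (a), add a bounded number of zero columns so that $m=\alpha h/(1-\alpha)$ and $\Delta=\gamma h$ are integers, where $h$ is the number of columns of $A'$. In part (b), let $\Delta=M-m$. Append $m$ rational outliers as in Lemma 3.4 to obtain $A$, and write $h_0=\nu D$.

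*Completeness.* If the 2-CSP is satisfiable, select the set $T$ of Lemma 4.2 and discard the outliers. By Lemma 4.3, each column of $B$ has residual norm at most $1+\delta\|B\|_2$. The dictionary contributes at most $\delta^2$. Thus
$$\mathrm{CSS}_{k,m}(A)\le(1+\tau)h_0.\tag{8}$$

*Soundness.* Suppose every assignment violates at least $\beta q$ constraints, and consider at most $k$ columns of $A'$. Let $T$ be the dictionary columns among them, and let $S\subseteq[D]$ index the columns of $B$ of which a copy is selected. Put $K=P(T)\cap[k]$. Then $|K|+|S|\le|T|+|S|\le k$.

If $P(T)$ contains a label row, then $|K|+|S|<k$. Otherwise, Lemma 4.2 gives $|K|\le k-k_1$. In either case, $(K,S)$ satisfies (7).

Fix $j\in[D]$, and let $c\in\mathbb R^D$, supported on $S$, minimize $\|(I-\Pi_{G(\eta)_T})B(e_j-c)\|$. The minimum is the residual norm of $b_j$ and is at most $\|B\|_2$. The dictionary vanishes on the rows of $E$, so $\|E(e_j-c)\|\le\|B\|_2$. Hence $\|B(e_j-c)\|\le\Gamma$.

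The matrix $B$ vanishes on the label rows. By Lemma 4.3, the residual norm of $b_j$ is therefore at least
$$\operatorname{dist}(b_j,\mathbb R^K+\operatorname{span}B_S)-\delta\Gamma .$$
By resistance, at least $\phi h_0$ columns of $A'$ have squared residual at least $(1-\tau)\rho$. Lemma 3.4 gives
$$\mathrm{CSS}_{k,M}(A)\ge(\phi h_0-\Delta-k)(1-\tau)\rho.\tag{9}$$

*The gap.* In part (a), $\phi-\gamma\ge3(1-\gamma)/4$. Choose $\nu$ so that $h-h_0+k\le(1-\gamma)h_0/4$. Then $\phi h_0-\Delta-k\ge(1-\gamma)h_0/2$. Since $\rho=\Omega_\gamma(k_1/\sqrt k)$, the ratio of (9) to (8) is at least $c'_\gamma\beta\sqrt k$ for all large $p$, where $c'_\gamma>0$ depends only on $\gamma$.

In part (b), $\phi h_0=\nu$. Choose $\nu\ge(\Delta+k)/\tau$. The ratio is then at least $(1-3\tau)k_1^2/(k+1)$, which exceeds $(1-4\tau)\beta^2k$ for all large $p$.

In both parts, $A$ is constructed in time polynomial in the size of the 2-CSP, times a computable function of $k$. Whenever the ratio exceeds $g(k)$, we can decide the gap problem by running the algorithm on $A$ and computing the error of its output exactly.

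*Choice of $p$.* For the W[1] statements, take $\beta=1/q$. Since $\beta$ stays fixed as $p$ grows, the ratio eventually exceeds $g(k)$ if $g(k)=o(\sqrt k)$ in part (a), or if $g(k)=o(k)$ in part (b). A suitable $p$ is found by search from $w$ and $q$ alone. This gives an FPT algorithm for 2-CSP.

For the ETH statement in part (a), take $\beta=1/2$ and $c_\gamma=c'_\gamma/3$. In part (b), choose constants $\beta<1$ and $\tau$ with $(1-4\tau)\beta^2>1-\zeta$. The same search gives an FPT algorithm for the $\beta$-gap problem, so ETH fails.

Finally, (9) holds for every possible output. A randomized algorithm with constant success probability therefore yields a randomized FPT algorithm with one-sided error for the same problems. $\square$
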